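# Interpolation Error for Generalized Group Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for the sparse-group LASSO and its generalizations require a penalty level that dominates the noise. We ask what happens at penalty level zero, where the estimator fits noisy data exactly. For isotropic Gaussian designs we compute its worst-case squared error, including the leading constant. The error is governed by the number of coordinates of a Gaussian vector that survive in the $\ell_q$ part of its $\epsilon q$-decomposition. It can decay polynomially, whereas that of basis pursuit decays logarithmically. When the groups are long and numerous, the best error over all weights and exponents, for $s$ nonzero entries in $s_G$ groups, is of order
$$\sigma^2\Big\{\frac{s\log p}{n}+\frac{(s_G/n)^{1/3}}{(\log p)^{4/3}}\Big\}.$$
Interpolation is therefore minimax rate optimal exactly when $s\gtrsim s_G^{1/3}n^{2/3}(\log p)^{-7/3}$.

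## 1 Introduction

The group LASSO [18] and the sparse-group LASSO [14] estimate coefficients whose nonzero entries lie in a few known groups. Cai, Zhang and Zhou [3] gave minimax bounds for this structure. Zhang [19] allowed an arbitrary $\ell_\alpha$-norm inside each group and identified the dual of the resulting penalty, the $\epsilon q$-norm. The error bound in [19] asks for a penalty level $\lambda$ of at least twice the dual norm of the noise.

We ask whether a positive penalty level is needed at all. As $\lambda\downarrow0$, the estimator becomes the interpolator of smallest norm. Interpolators can be consistent when the covariance of the design has a suitable spectrum [1, 2, 9]. An isotropic design offers no such help, so the norm alone must both preserve the signal and disperse the noise.

For the group LASSO norm, Chinot, Löffler and van de Geer [5] bound the squared interpolation error by a multiple of the noise variance $\sigma^2$. Their bound allows adversarial noise and does not tend to zero. Wang, Donhauser and Yang [16] showed that basis pursuit has error $\sigma^2/\log(p/n)$; see also [4]. Donhauser et al. [6] obtained polynomial rates for $\ell_\alpha$-norms with $1<\alpha<2$ when the signal is a unit coordinate vector. Those rates are not uniform in the size of the signal. Kur et al. [10] compare norms when the sparsity is proportional to the dimension. Nearly optimal rates are known for specially constructed interpolators, obtained in two stages [11] or by gradient descent on a reparametrized model [20]. We know of no earlier rate of convergence for a group norm in the isotropic setting.

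This paper makes two contributions. The first is an exact asymptotic formula for the worst-case interpolation error, for every exponent $\alpha>1$. For the group LASSO with $G$ groups of size $b$ it reads
$$\sigma^2\Big\{\frac1{\sqrt{b\log(G\sqrt b/n)}}+\frac{2s_Gb}{n}\Big\}.$$
The second is a lower bound valid for every partition and every choice of weights and exponents. A tuned sparse-group norm matches it, including the power of the logarithm. Together these results determine when the penalty level can be dropped without losing the minimax rate. Proofs are in the Supplement.

## 2 Preliminary

**Notation.** We write $S_t(a)=\operatorname{sgn}(a)(|a|-t)_+$, applied coordinatewise. The unit $\ell_q$-ball is $B_q$, the Euclidean projection onto $K$ is $P_K$, and $\operatorname{prox}_f(a)=\arg\min_h\{\frac12\|h-a\|_2^2+f(h)\}$. The vector $a_I$ agrees with $a$ on $I$ and vanishes elsewhere. The coordinates are partitioned into groups $(1),\dots,(G)$ of sizes $p_g$. A vector is $(s,s_G)$-sparse if it has at most $s$ nonzero entries, lying in at most $s_G$ groups. Throughout, $\Lambda=\log p$, $Z\sim\mathcal N(0,1)$ and $\bar\Phi(a)=P(Z>a)$. Limits are taken as $n\to\infty$, and parameters not declared fixed may depend on $n$.

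**Interpolation model.** We observe $y=X\beta^*+\xi$, where $X\in\mathbb R^{n\times p}$ has independent $\mathcal N(0,1)$ entries and $p\ge n\ge3$. The noise $\xi\neq0$ is any deterministic vector, and $\sigma^2=\|\xi\|_2^2/n$. Random noise independent of $X$ is covered by conditioning. The norm of [19] is
$$\|\beta\|_{\rm ds}=\tau\|\beta\|_1+(1-\tau)\sum_{g=1}^Gw_g\|\beta_{(g)}\|_{\alpha_g},\qquad \tau\in[0,1],\ w_g>0,\ \alpha_g\in[1,\infty].$$
We study
$$\hat\beta\in\arg\min\{\|\beta\|_{\rm ds}:X\beta=y\}.\tag{1}$$
Every limit point of the penalized estimator as $\lambda\downarrow0$ solves (1). Our statements hold for all minimizers simultaneously.

## 3 Norm of double sparsity and its proximal map

On one group, $\|\cdot\|_{\rm ds}$ is proportional to $(1-\epsilon)\|\cdot\|_1+\epsilon\|\cdot\|_\alpha$, where $\epsilon=(1-\tau)w_g/(\tau+(1-\tau)w_g)$. Let $q$ be conjugate to $\alpha$. By [19, Section 3], the dual norm $\|a\|_{\epsilon q}$ is the root $\nu$ of
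$$\|S_{(1-\epsilon)\nu}(a)\|_q=\epsilon\nu,\tag{2}$$
and its ball of radius $\lambda$ is $tB_\infty+vB_q$ with $t=(1-\epsilon)\lambda$ and $v=\epsilon\lambda$. The first lemma is an instance of the composition rule for proximal maps in [17].

**Lemma 1 (Proximal map).** *Let $K=tB_\infty+vB_q$ with $t,v\ge0$ and $q\in[1,\infty]$. Then*
$$\operatorname{prox}_{t\|\cdot\|_1+v\|\cdot\|_\alpha}(a)=a-P_K(a)=S_t(a)-P_{vB_q}(S_t(a)).$$
*Each coordinate of this vector lies between $0$ and the same coordinate of $S_t(a)$.*

For Gaussian input we need the moments
$$M_r(t)=E\big[(|Z|-t)^r;\ |Z|>t\big],\qquad V(t)=M_{2q}(t)-M_q(t)^2.$$

**Lemma 2 (Gaussian excess).** *Given $|Z|>t$, the density of $(1+t)(|Z|-t)$ at $a\ge0$ is at most $e^{2-a}$, and it is at least $e^{-2}$ on $[0,1]$. For fixed $r\ge0$ and $q\in[1,\infty)$, uniformly in $t\ge0$,*
$$M_r\asymp(1+t)^{-r}M_0,\qquad -M_r'=tM_r+M_{r+1}\asymp(1+t)M_r,\qquad V\asymp M_{2q}.$$
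*Moreover $E[ZS_t(Z)]=M_0(t)\le e^{-t^2/2}$.*

Let $z$ be a standard Gaussian vector and $x=z-P_K(z)$. Then $E\langle z,x\rangle$ counts the degrees of freedom that an empty group spends on noise, and $E\|x\|_2^2$ is the resulting error. An interpolator spends $n$ degrees of freedom in all, so the ratio of these quantities is what matters.

**Lemma 3 (Overshoot).** *Fix $q\in[1,\infty)$. Let $p\to\infty$, $b\le p$ and $bM_0(t)\ge\frac12\Lambda^{2q+4}$. Suppose that*
$$v^q=bM_q(t)+\gamma\sqrt{bV(t)},\qquad\gamma\to\infty,\quad\gamma^2\le3\Lambda.$$
*For $z\sim\mathcal N(0,I_b)$ and $K=tB_\infty+vB_q$,*
$$E\langle z,x\rangle\sim H\frac{\bar\Phi(\gamma)}\gamma,\qquad E\langle z,x\rangle^2\sim2H^2\frac{\bar\Phi(\gamma)}{\gamma^2},\qquad\frac{E\|x\|_2^2}{E\langle z,x\rangle}\sim\frac{2\sqrt V}{q(M_q+tM_{q-1})\gamma\sqrt b},$$
*where*
$$H=H(t)=\frac{\sqrt{bV}\,(M_q+tM_{q-1})}{qM_{2q-2}}\asymp\sqrt{bM_0}.$$

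The next inequality is cruder, but it is uniform in all parameters.

**Lemma 4 (Cost of fitting noise).** *Let $z\sim\mathcal N(0,I_m)$ with $m\le p$. Suppose that $K$ is as in Lemma 1, or that $K$ is any compact convex set containing $0$ and $t=0$. For a universal constant $C$,*
$$E\langle z,x\rangle\le C(1+t)^2\Big[\big(\sqrt{mM_0(t)\Lambda}+\Lambda\big)E\|x\|_2^2+p^{-2}\Big].$$

## 4 Convergence rates for exact interpolation

We first reduce interpolation to denoising, at a penalty level that spends $n$ degrees of freedom.

**Theorem 1.** *Let $\Omega$ be a norm with $\Omega(\beta)=\Omega(\beta_I)+\Omega(\beta_{I^c})$ for all $\beta$, where $I$ contains the support of $\beta^*$. Let $\hat\beta$ minimize $\Omega$ subject to $X\beta=y$. For deterministic $\lambda>0$ and $z\sim\mathcal N(0,I_p)$, put*
$$\theta=\sqrt n\,\beta^*/\sigma,\qquad x=\operatorname{prox}_{\lambda\Omega}(\theta+z)-\theta,\qquad D=E\|x\|_2^2.$$
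*Suppose that $D\to\infty$, $D=o(n)$, $\langle z,x_{I^c}\rangle=n+o_P(n)$ and $\langle z,x_I\rangle=o_P(n)$. Then*
$$\|\hat\beta-\beta^*\|_2^2=(1+o_P(1))\,\sigma^2D/n.$$

**Remark 1.** A critical level of this kind appears in the small-noise analysis of Oymak, Thrampoulidis and Hassibi [13]. As in [9, 16], our proof uses Gordon's comparison inequality. Here it must give a small *relative* error while $D/n\to0$.

To evaluate $D$ we make two assumptions.

**Assumption 1.** All groups have the same size $b$, the same weight, and the same fixed exponent $\alpha\in(1,\infty]$. Also $\tau<1$.

Let $\nu$ solve the population version of (2), and define
$$bM_q((1-\epsilon)\nu)=(\epsilon\nu)^q,\qquad t=(1-\epsilon)\nu,\qquad k=bM_0(t),\qquad L=\log(G\sqrt k/n).$$
The *effective group size* $k$ is the expected number of Gaussian coordinates in a group that survive the threshold $t$. Every $k\in(0,b]$ is obtained from some $\epsilon$, and $k=b$ when $\tau=0$.

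Let $\beta^*$ have exactly $s$ nonzero entries in $s_G$ groups. Put $u=(1-\epsilon)\operatorname{sgn}(\beta^*)+\epsilon u'$, where $u'_{(g)}$ is a subgradient of $\|\cdot\|_\alpha$ at $\beta^*_{(g)}$ on active groups and is zero on the others. With all moments evaluated at $t$, define
$$R_{\rm noise}=\frac{\sqrt{2V}}{q(M_q+tM_{q-1})\sqrt{bL}}\asymp\frac1{(1+t)^2\sqrt{kL}},\qquad R_{\rm signal}=\frac{s+(s_Gb-s)M_2+\nu^2\|u\|_2^2}{n}.$$

**Assumption 2.** $k\ge\Lambda^{2q+4}$, $\ L\to\infty$, $\ (s_G+1)k=o(n)$, and $R_{\rm signal}\to0$.

**Theorem 2.** *Under Assumptions 1 and 2,*
$$(1-o_P(1))R_{\rm noise}\le\frac{\|\hat\beta-\beta^*\|_2^2}{\sigma^2}\le(1+o_P(1))(R_{\rm noise}+R_{\rm signal}).$$
*Suppose also that $u$ is unique, which is automatic for $\alpha<\infty$. Then there are numbers $A_n$ such that the upper bound is an equality for the signal $A\beta^*$ whenever $A\ge A_n$.*

**Remark 2.** The proof applies Theorem 1 at a level $\lambda\sim\nu$. Thus the interpolator behaves like a penalized estimator whose level is the typical $\epsilon q$-norm of the noise in one group, although it is never given $\sigma$.

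Enlarging $k$ disperses the noise but raises the cost of each active group. The next theorem shows that unequal sizes, weights or exponents cannot remove this conflict. It uses neither assumption.

**Theorem 3.** *There are universal constants $c,C>0$ such that, in each case below, some vector $\beta^\circ$ satisfies*
$$\liminf_{A\to\infty}\ P_{\beta^*=A\beta^\circ}\big(\|\hat\beta-\beta^*\|_2^2\ge c\sigma^2\rho\big)\ge1-Ce^{-cn\rho}.$$

*(a) The partition, $\tau$, $(w_g)$ and $(\alpha_g)$ are arbitrary, and $1\le s_G\le n$. Here $\beta^\circ$ has at most $s_G$ nonzero entries, and*
$$\rho=(s_G/n)^{1/3}\Lambda^{-4/3}.$$

*(b) The norm in (1) is replaced by $\sum_g\Omega_g(\beta_{(g)})$ with arbitrary norms $\Omega_g$, and $b$ is the size of the $s_G$-th largest group. Here $\beta^\circ$ has $s_G$ nonzero groups, and*
$$\rho=\min\Big\{1,\ \frac1{\sqrt{b\Lambda}+\Lambda}+\frac{s_Gb}n\Big\}.$$

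Combining the upper and lower bounds gives the optimal rate within the family.

**Theorem 4.** *Fix $\eta\in(0,1)$. Let all groups have size $b$, with $\min(b,G)\ge np^\eta$. Let $1\le s_G\le n/\Lambda^{13}$ and $s_G\le s=o(n/\Lambda)$, and put*
$$\rho^*=\frac{s\Lambda}n+\frac{(s_G/n)^{1/3}}{\Lambda^{4/3}}.$$
*There are $c,C>0$ depending only on $\eta$ such that the following hold, with suprema over all $(s,s_G)$-sparse $\beta^*$.*

*(i) For $\alpha\equiv2$, equal weights, and $\epsilon$ chosen so that $k=(n/s_G)^{2/3}\Lambda^{-1/3}$,*
$$\sup P\big(\|\hat\beta-\beta^*\|_2^2>C\sigma^2\rho^*\big)\to0.$$

*(ii) For every deterministic choice of $\tau$, $(w_g)$ and $(\alpha_g)$,*
$$\sup P\big(\|\hat\beta-\beta^*\|_2^2\ge c\sigma^2\rho^*\big)\to1.$$

**Remark 3.** In this regime the minimax rate over all estimators, under Gaussian noise, is $\sigma^2s\Lambda/n$ [3]. Some interpolator (1) attains it if and only if $s\gtrsim s_G^{1/3}n^{2/3}\Lambda^{-7/3}$.

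**Remark 4.** Every $s$-sparse vector is $(s,s)$-sparse. Part (i) therefore gives the rate $(s/n)^{1/3}\Lambda^{-4/3}$ for ordinary sparse vectors, using blocks unrelated to the signal. By Theorem 3(a), no other partition improves this rate.

We now list special cases. Cases (2)–(5) are under Assumptions 1 and 2, and "error" means $\|\hat\beta-\beta^*\|_2^2/\sigma^2$ at large signal amplitude.

**(1). $\tau=1$.** Suppose $p/n\to\infty$ and $(s+1)\log(p/n)=o(n)$. Theorem 1 shows that the error of basis pursuit is asymptotic to
$$\frac1{\log(p/n)}+\frac{2s\log(p/n)}n.$$
The first term is the one found in [16].

**(2). $\tau=0,\ \alpha\equiv2$.** Here $t=0$, $\nu^2=b$ and $V=2$, so the error is asymptotic to
$$\frac1{\sqrt{bL}}+\frac{2s_Gb}n.$$
For $b\gg(n/s_G)^{2/3}L^{-1/3}$ this is twice the error of least squares on the true groups. When $L\asymp\Lambda$, Theorem 3(b) shows that no other inner norms improve its order over group-sparse signals.

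**(3). $\tau=0,\ \alpha\equiv\infty$.** Here $\nu=b\sqrt{2/\pi}$ and $V=1-2/\pi$. If each active group has a unique entry of largest modulus, the error is asymptotic to
$$\sqrt{\frac{\pi-2}{bL}}+\frac{2s_Gb^2}{\pi n}.$$

**(4). $\tau\in(0,1),\ \alpha\equiv2$.** Suppose $\ell=\log(b/k)\to\infty$ and $s\ell^2=o(s_Gk)$. Then $t^2\sim2\ell$ and $M_r\sim r!\,M_0t^{-r}$ for integer $r$. The error is asymptotic to
$$\frac1{\log(b/k)}\Big\{\sqrt{\frac3{kL}}+\frac{2s_Gk}n\Big\}.$$
The $\ell_1$ term replaces the given group size by a tunable one, and its logarithmic gain multiplies the polynomial gain of the group term.

**(5). $\tau\in(0,1)$, general $\alpha$.** Take one nonzero entry in each active group. Up to logarithms the error is $k^{-1/2}+s_Gk^{\max(1,2/q)}/n$. Balancing the terms gives $(s_G/n)^{1/3}$ for $1<\alpha\le2$ and $(s_G/n)^{\alpha/(5\alpha-4)}$ for $\alpha\ge2$. At $\alpha=\infty$ the exponent is $1/5$.

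## 5 Conclusion

On isotropic Gaussian designs, the generalized double sparsity estimator can converge at a polynomial rate with no penalty level. With long and numerous groups, the unavoidable price of interpolation is an additive term $\sigma^2(s_G/n)^{1/3}(\log p)^{-4/3}$, and the sparse-group norm pays no more than this. Our lower bounds concern guarantees that are uniform in the signal amplitude, as the bound in [19] is. Signals of bounded amplitude can admit faster rates [6]. Their optimal rate within this family, and the case of correlated designs, are not settled here.

## Supplement

Unmarked norms are Euclidean.

### Proof of Lemma 1

The first equality is Moreau's identity. Let $\pi=P_{vB_q}(S_ta)$ and $x=S_ta-\pi$. Each $\pi_i$ lies between $0$ and $(S_ta)_i$, since otherwise clipping it would give a closer point of $vB_q$. The same then holds for $x_i$. Hence $a-S_ta\in t\,\partial\|x\|_1$. Also $\pi\in v\,\partial\|x\|_\alpha$, by Moreau's identity. Adding the two inclusions gives the optimality condition for $x$. ∎

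### Proof of Lemma 2

The conditional density is proportional to $e^{-\kappa(a)}$, where
$$\kappa(a)=\frac{ta}{1+t}+\frac{a^2}{2(1+t)^2}.$$
We have $\kappa(a)\ge a-\frac12$ for $a\ge0$, and $\kappa\le1$ on $[0,1]$. So the normalizing constant lies in $[e^{-1},e^{1/2}]$, which gives the density bounds and the order of $M_r$. Since $V$ is at least $M_0$ times the conditional variance of $(|Z|-t)^q$, we also get $V\asymp M_{2q}$.

Differentiating $M_r(t)=\sqrt{2/\pi}\int_0^\infty a^re^{-(t+a)^2/2}\,da$ gives the formula for $M_r'$. The last assertion is Gaussian integration by parts together with the usual tail bound. ∎

### Proof of Lemma 3

We use Cramér's theorem for bounded arrays [7]: if a sum of independent centered variables, each bounded in modulus by $B$, has variance $\varsigma^2$, then its probability of exceeding $a\varsigma$ is $(1+o(1))\bar\Phi(a)$, uniformly over ranges of $a\ge0$ on which $(1+a)^3B/\varsigma\to0$.

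*Step 1: a typical event.* Write $k=bM_0(t)$ and
$$e_i=(1+t)(|z_i|-t)_+,\qquad Y=\frac{\|S_tz\|_q^q-bM_q}{\sqrt{bV}}.$$
We read $e_i^0$ as $1\{e_i>0\}$. By Lemma 1, $x\ne0$ exactly when $Y>\gamma$.

By Lemma 2, truncating each $e_i$ at $40\Lambda$ changes $\sum e_i^q$ with probability $O(p^{-39})$. It changes the mean and variance of this sum by $O(p^{-30})$. The variance is of order $k$, and $\Lambda^{q+3/2}/\sqrt k\to0$. Therefore
$$P(Y>a)\sim\bar\Phi(a)\quad\text{uniformly for }1\le a\le6\sqrt\Lambda.\tag{3}$$
By (3), Lemma 2 and Bernstein's inequality for the truncated variables, the following hold on an event $\mathcal E$ of probability $1-O(p^{-18})$:

- $Y\le6\sqrt\Lambda$ and $\max_ie_i\le40\Lambda$;
- $\sum_ie_i^r=(1+o(1))(1+t)^rbM_r\asymp k$ for $r\in\{q-1,q,2q-2\}$;
- at least $ck$ of the $e_i$ lie in $[\frac12,1]$, and at most $Ck/\Lambda$ lie in $(0,1/\Lambda)$.

*Step 2: linearizing the projection.* Work on $\mathcal E\cap\{Y>\gamma\}$. All $o(1)$ terms in this step are uniform on that event. Let $\pi$ be the projection of $e$ onto $(1+t)vB_q$, and let $\delta_i=e_i-\pi_i=(1+t)|x_i|$. The optimality conditions give $\mu\ge0$ such that
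$$0\le\delta_i\le\mu e_i^{q-1}\ \text{ for all }i,\qquad\delta_i=\mu\pi_i^{q-1}\ \text{ if }\pi_i>0.$$
Moreover
$$\sum_i(e_i^q-\pi_i^q)=(1+t)^q\sqrt{bV}\,(Y-\gamma)\le C\sqrt{k\Lambda}.\tag{4}$$
Each index with $e_i\in[\frac12,1]$ contributes at least $c\min(\mu,1)$ to (4), as one sees by separating $\pi_i\le\frac14$ from $\pi_i>\frac14$. Hence $\mu\le C\sqrt{\Lambda/k}$.

If $e_i\ge1/\Lambda$, then $\delta_i/e_i\le\mu e_i^{q-2}\le C\mu\Lambda^q=o(1)$. For these indices,
$$\delta_i\sim\mu e_i^{q-1},\qquad e_i^q-\pi_i^q\sim q\mu e_i^{2q-2}.$$
There are $o(k)$ other indices with $e_i>0$, and for them all four quantities are $O(\mu)$. Thus the left side of (4) is asymptotic to $q\mu\sum e_i^{2q-2}$, and
$$\sum\delta_i^2\sim\mu^2\sum e_i^{2q-2},\qquad\sum\delta_i\sim\mu\sum e_i^{q-1},\qquad\sum e_i\delta_i\sim\mu\sum e_i^q.$$
Eliminate $\mu$ and use $\langle z,x\rangle=\sum(t+|S_tz_i|)|x_i|$. On $\mathcal E$ this gives
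$$\langle z,x\rangle=(1+o(1))H(Y-\gamma)_+,\qquad\|x\|^2=(1+o(1))\frac{V}{q^2M_{2q-2}}(Y-\gamma)_+^2.$$

*Step 3: expectations.* Integrating (3) gives
$$E[(Y-\gamma)_+^j;\mathcal E]\sim j!\,\bar\Phi(\gamma)\gamma^{-j},\qquad j=1,2.$$
Since $\gamma^2\le3\Lambda$ and $t^2\le2\Lambda$, the resulting main terms all exceed $p^{-2}$ for large $p$. We always have $0\le\|x\|^2\le\langle z,x\rangle\le\|z\|^2$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O(p^{-7})$ to each of the three expectations. The order of $H$ follows from Lemma 2. ∎

### Proof of Lemma 4

Put $t'=t-t/(1+t)^2$. If $|z_i|\ge t$, then $|z_i|\le(1+t)^2(|z_i|-t')$. By Lemma 1,
$$\langle z,x\rangle\le(1+t)^2\langle S_{t'}z,x\rangle.$$
For $t=0$ this is an identity for any $K$. The gradient of $z\mapsto\|x\|^2$ is $2x$, so Gaussian integration by parts gives
$$2E\langle S_{t'}z,x\rangle=E\big[\|x\|^2W\big],\qquad W=\sum_i\big(|z_i|(|z_i|-t')-1\big)1\{|z_i|>t'\}.$$
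The summands of $W$ are independent and centered. Given $|z_i|>t'$, we have $|z_i|(|z_i|-t')\le z_i^2-t'^2$, and the right side exceeds $a$ with probability at most $e^{-a/2}$. So the $j$-th absolute moment of a summand is at most $M_0(t')(1+2^jj!)$. By Lemma 2, $M_0(t')\le CM_0(t)$.

Bernstein's inequality now gives $W\le C(\sqrt{mM_0(t)\Lambda}+\Lambda)$ outside an event of probability $p^{-8}$. Since $\|x\|^2W\le\|z\|^4$, that event contributes at most $Cp^{-2}$. ∎

### A comparison lemma

In the remaining proofs we multiply $\beta^*$, $\xi$ and $\hat\beta$ by $\sqrt n/\sigma$. The signal becomes $\theta$, the noise has $\|\xi\|=n$, and the error vector lies in $\mathcal I=\{h:Xh=\xi\}$. For independent $z\sim\mathcal N(0,I_p)$ and $z'\sim\mathcal N(0,I_n)$, define
$$\mathcal A=\big\{h:\langle z,h\rangle\ge\big\|\xi-\|h\|z'\big\|\big\},\qquad a(r)=\sqrt{n^2+nr^2}\le n+r^2/2.$$
With probability at least $1-Ce^{-cU^2}$, both $|\langle z',\xi\rangle|\le Un$ and $|\|z'\|-\sqrt n|\le U$. Expanding the square then gives
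$$\big|\,\|\xi-rz'\|-a(r)\big|\le3Ur\quad\text{for all }r\ge0.\tag{5}$$

**Lemma 5.** *If $T$ is compact, then $P(T\cap\mathcal I\ne\emptyset)\le2P(T\cap\mathcal A\ne\emptyset)$. If $T$ is also convex, then $P(T\cap\mathcal I=\emptyset)\le2P(T\cap\mathcal A=\emptyset)$.*

*Proof.* Gordon's inequality [8], in the form of [15, Theorem 3], states the following. Let $v_1,v_2$ range over compact sets, let $\psi$ be continuous, and let $\Gamma,z_1,z_2$ have independent standard Gaussian entries. For every real $\kappa$,
$$P\Big(\min_{v_1}\max_{v_2}[v_1^\top\Gamma v_2+\psi]<\kappa\Big)\le2P\Big(\min_{v_1}\max_{v_2}\big[\|v_2\|\langle z_1,v_1\rangle+\|v_1\|\langle z_2,v_2\rangle+\psi\big]\le\kappa\Big).$$
For the first claim, apply this to $\min_{h\in T}\max_{\|v\|=1}\langle v,Xh-\xi\rangle$, let $\kappa\downarrow0$, and use the symmetry of $z$.

For the second, separation shows that $T\cap\mathcal I=\emptyset$ exactly when $\min_{\|v\|=1}\max_{h\in T}\langle v,Xh-\xi\rangle<0$. Let $\kappa\uparrow0$, and bound the resulting min–max from below by the max–min. ∎

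### Proof of Theorem 1

Let $f(h)=\lambda\Omega(\theta+h)-\lambda\Omega(\theta)$. The error vector minimizes $f$ over $\mathcal I$. Put
$$\Psi=\max_h\{\langle z,h\rangle-f(h)-\tfrac12\|h\|^2\},\qquad d=\sqrt D,\qquad U=\sqrt d.$$
The maximizer is $x$, which is $1$-Lipschitz in $z$, and $\nabla_z\Psi=x$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Psi\le D$ and $\operatorname{Var}\|x\|\le1$. So, with probability tending to one, (5) holds together with
$$|\Psi-E\Psi|\le Ud,\qquad\big|\|x\|-d\big|\le U.$$
Fix $\eta\in(0,1)$ and consider the deterministic compact convex set
$$T=\{h:f(h)\le n-E\Psi+\eta^2D/8\}.$$

*The set $T$ meets $\mathcal A$.* Take $h=x+\zeta x_{I^c}$, with $\zeta$ chosen so that $\langle z,h\rangle=n+(\frac12+\frac{\eta^2}{16})D$. The hypotheses give $\zeta=o_P(1)$, so $\|h\|^2=D+o_P(D)$. By (5), $h\in\mathcal A$ with probability tending to one.

Since $\theta_{I^c}=0$, we have $\lambda\Omega(x_{I^c})=\langle z-x,x_{I^c}\rangle$. For $\zeta>-1$ it follows that
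$$\langle z,h\rangle-f(h)=\Psi+\tfrac12\|x\|^2+\zeta\|x_{I^c}\|^2=E\Psi+D/2+o_P(D).$$
Thus $f(h)=n-E\Psi+\eta^2D/16+o_P(D)$, and $h\in T$ with probability tending to one.

*Points of $T\cap\mathcal A$ have norm close to $d$.* Since $z-x\in\partial f(x)$, every $h$ satisfies
$$f(h)\ge\langle z,h\rangle-\Psi+\tfrac12\|x\|^2-\|x\|\|h\|.$$
On the event above, $h\in\mathcal A$ therefore implies $f(h)\ge n-E\Psi+\chi(\|h\|)$, where
$$\chi(r)=a(r)-n-rd+d^2/2-4Ur-2Ud.$$
The function $\chi$ is convex. Because $D\to\infty$ and $D=o(n)$, we have $\chi(\varrho d)/D\to(\varrho-1)^2/2$ for each fixed $\varrho\geq0$. For large $n$ this gives $\chi((1\pm\eta)d)>\eta^2D/4>\chi(d)$. By convexity, $\chi(r)>\eta^2D/4$ whenever $|r-d|\ge\eta d$. So the compact set $T'=T\cap\{h:|\|h\|-d|\ge\eta d\}$ misses $\mathcal A$ with probability tending to one.

By Lemma 5, with probability tending to one, $\mathcal I$ meets $T$ and misses $T'$. Every minimizer of $f$ over $\mathcal I$ then has norm within $\eta d$ of $d$. ∎

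### Proof of Theorem 2

Normalize the norm as $\Omega(\beta)=(1-\epsilon)\|\beta\|_1+\epsilon\sum_g\|\beta_{(g)}\|_\alpha$. Let $I$ be the union of the active groups and $S$ the support of $\beta^*$.

*Choice of level.* Define $\gamma>0$ by $GH(t)\bar\Phi(\gamma)/\gamma=n$. Since $H(t)\asymp\sqrt k$ and $L\to\infty$, we have $\gamma^2\sim2L\le2\Lambda$. Write $t_\lambda=(1-\epsilon)\lambda$. By continuity there is $\lambda\ge\nu$ with
$$(\epsilon\lambda)^q=bM_q(t_\lambda)+\gamma\sqrt{bV(t_\lambda)}.$$
Subtracting the equation for $\nu$ gives
$$\big[(\epsilon\lambda)^q-(\epsilon\nu)^q\big]+b\big[M_q(t)-M_q(t_\lambda)\big]\le\gamma\sqrt{bM_{2q}(t)}=O\big(\sqrt{\Lambda/k}\big)\,bM_q(t).$$
Both brackets are nonnegative, so $\lambda\sim\nu$ and $M_q(t_\lambda)\sim M_q(t)$. The logarithmic derivatives of the $M_r$ are comparable by Lemma 2. Hence $M_r(t_\lambda)\sim M_r(t)$ for each fixed $r$, and $V(t_\lambda)\sim V(t)$.

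*Empty groups.* Assumption 2 implies $s_G=o(G)$. By Lemma 3 and independence across groups,
$$E\langle z,x_{I^c}\rangle\sim n,\qquad\operatorname{Var}\langle z,x_{I^c}\rangle=O(n\sqrt k)=o(n^2),\qquad E\|x_{I^c}\|^2\sim nR_{\rm noise}.$$
Here $R_{\rm noise}\to0$, while $nR_{\rm noise}\gtrsim\sqrt k\,\Lambda^{-3/2}\to\infty$.

*Active groups.* We use the subdifferential bound of [12]. Define $\omega$ on $I$ by $\omega_i=\lambda u_i$ for $i\in S$ and $\omega_i=z_i-S_{t_\lambda}z_i$ for $i\in I\setminus S$. As $\alpha>1$, the vector $u'$ is supported on $S$. So $\omega$ is a subgradient at $\theta$ of the restriction of $\lambda\Omega$ to $I$. Monotonicity of the subdifferential gives $\langle z_I-x_I-\omega,x_I\rangle\ge0$. Therefore $\|x_I\|\le\|z_I-\omega\|$, and
$$E\|x_I\|^2\le s+\lambda^2\|u\|^2+(s_Gb-s)M_2(t_\lambda)=(1+o(1))\,nR_{\rm signal}.\tag{6}$$
By Lemma 1,
$$|\langle z,x_I\rangle|\le\|z_S\|\|x_I\|+\sum_{i\in I\setminus S}z_iS_{t_\lambda}z_i.$$
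The right side has expectation at most $(1+o(1))nR_{\rm signal}+s_Gk=o(n)$. Theorem 1 now gives both bounds.

*Large amplitude.* The level $\lambda$ does not depend on the amplitude. As $A\to\infty$, the function $\lambda\Omega(A\theta+h)-\lambda\Omega(A\theta)$ decreases, locally uniformly in $h$, to the support function of $\lambda\partial\Omega(\theta)$. So $x\to z-P_{\lambda\partial\Omega(\theta)}(z)$. When $u$ is unique, this projection equals $\omega$ on $I$. By dominated convergence, the inequality in (6) becomes an equality in the limit. Choose $A_n$ so that its two sides have ratio at least $1-1/n$ for all $A\ge A_n$. ∎

*Case (1) of Section 4.* Take $I=S$ and choose $\lambda$ with $(p-s)M_0(\lambda)=n$. Then $\lambda^2\sim2\log(p/n)$ and $M_2(\lambda)/M_0(\lambda)\sim2/\lambda^2$. By Lemma 2, $\langle z,x_{I^c}\rangle$ has mean $n$ and variance $O(n)$. As above, $E\|x_I\|^2\le s(1+\lambda^2)=o(n)$, with equality in the limit of large amplitude. Theorem 1 applies.

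### A criterion for lower bounds

Let $\Omega$ be any norm, $\beta^\circ\ne0$, and $F=\partial\Omega(\beta^\circ)$. For $\lambda\ge0$ put
$$x_\lambda=z-P_{\lambda F}(z),\qquad d(\lambda)^2=E\|x_\lambda\|^2,\qquad N(\lambda)=E\langle z,x_\lambda\rangle.$$

**Lemma 6.** *Let $0<r\le\sqrt n/2$. Suppose that no $\lambda>0$ satisfies both*
$$d(\lambda)\le3r\qquad\text{and}\qquad N(\lambda)/d(\lambda)\ge n/(2r).\tag{7}$$
*Then, for the signal $A\beta^\circ$, the probability that every minimum-$\Omega$ interpolator has rescaled error $\|h\|>r$ has lower limit at least $1-Ce^{-cr^2}$ as $A\to\infty$.*

*Proof.* Let $f$ be the support function of $F$. The function
$$d_z(\lambda)=\|x_\lambda\|=\max_{\|h\|\le1}\{\langle z,h\rangle-\lambda f(h)\}$$
is nonnegative and convex in $\lambda$, so $d$ is convex. The derivative of $\frac12d_z^2$ is $-f(x_\lambda)$, and $\lambda f(x_\lambda)=\langle z,x_\lambda\rangle-\|x_\lambda\|^2$. Hence $d$ is continuously differentiable and
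$$d-\lambda d'=N/d.$$
This quantity equals $\sqrt p$ at $\lambda=0$. It tends to $0$ as $\lambda\to\infty$, because $0\le N\le p$ by Gaussian integration by parts, and $0\notin F$.

Put $U=r/40$ and $a^*=n+2r^2+18Ur$. For each fixed $\lambda$, Gaussian concentration gives $|d_z(\lambda)-d(\lambda)|\le U$ with probability at least $1-Ce^{-cr^2}$. We use a bounded number of such events. The vector $\tilde z=X^\top\xi/n$ is standard Gaussian, and $\langle\tilde z,h\rangle=n$ for all $h\in\mathcal I$.

If $a^*\ge2r\sqrt p$, then $r\|\tilde z\|\le r(\sqrt p+U)\le a^*/2+Ur<n$ on such an event. No point of $\mathcal I$ then has norm at most $r$, and we are done.

Otherwise choose $\lambda_*>0$ with $N(\lambda_*)/d(\lambda_*)=a^*/(2r)$. By hypothesis $d(\lambda_*)>3r$. Put $\mu=-2rd'(\lambda_*)$. The convex function $\phi(\lambda)=\lambda\mu+2rd(\lambda)$ attains its minimum $a^*$ at $\lambda_*$.

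*Short points of $\mathcal I$ have $f>\mu$.* If $h\in\mathcal I$, $\|h\|\le r$ and $f(h)\le\mu$, then
$$n=\langle\tilde z,h\rangle\le\lambda_*\mu+r\,d_{\tilde z}(\lambda_*)\le a^*-rd(\lambda_*)+Ur<n,$$
which is impossible.

*Some point of $\mathcal I$ has $f\le\mu$.* The interval $[\lambda_1,\lambda_2]=\{\lambda\ge0:\phi(\lambda)\le a^*+6Ur\}$ is bounded. Otherwise $\phi$, and hence $d-\lambda d'$, would be constant beyond $\lambda_*$. Let $\lambda_0$ be its midpoint, and put $\phi_z(\lambda)=\lambda\mu+2rd_z(\lambda)$.

Work on the event that $|\phi_z-\phi|\le2Ur$ at $\lambda_0,\lambda_1,\lambda_2,\lambda_*$. By convexity, $\phi_z$ attains its minimum over $\lambda\ge0$ in $[\lambda_1,\lambda_2]$. On this interval,
$$\phi_z(\lambda)\ge2\phi_z(\lambda_0)-\phi_z(2\lambda_0-\lambda)\ge2(a^*-2Ur)-(a^*+8Ur)=n+2r^2+6Ur.$$
By the minimax theorem, $\min_{\lambda\ge0}\phi_z$ is the maximum of $\langle z,h\rangle$ over $T=\{h:\|h\|\le2r,\ f(h)\le\mu\}$. So $T$ meets $\mathcal A$ when (5) also holds. By Lemma 5, $T$ contains a point $h_1\in\mathcal I$ with probability at least $1-Ce^{-cr^2}$.

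On the intersection of these events, compactness shows that the infimum of $f$ over $\mathcal I\cap rB_2$ exceeds $f(h_1)$. The functions $\Omega(A\beta^\circ+h)-\Omega(A\beta^\circ)$ dominate $f$ and converge to it pointwise. For all large $A$, they therefore have no minimizer over $\mathcal I$ in $rB_2$. Fatou's lemma completes the proof. ∎

### Proof of Theorem 3

We apply Lemma 6 with $r^2=c_0n\rho$, for a small universal constant $c_0$. Both $d^2$ and $N$ are sums of contributions $d_g^2$ and $N_g$ from the groups.

*(a)* Split each group with $\alpha_g=1$ into singletons of the same weight and exponent $2$. The norm is unchanged, so we may assume that every $\alpha_g>1$. Let $\beta^\circ$ have one entry equal to $1$ in each of the $s_G$ largest groups, or in every group if there are fewer. Put $t=\lambda\tau$ and $v_g=\lambda(1-\tau)w_g$.

For $\alpha_g>1$, the only subgradient of $\|\cdot\|_{\alpha_g}$ at a coordinate vector is that vector. Thus an active group has
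$$d_g^2=1+(t+v_g)^2+(p_g-1)M_2(t)\ge p_gM_2(t),\qquad N_g=1+(p_g-1)M_0(t)\le C(1+t)^2d_g^2.$$
If there is an empty group, then there are $s_G$ active groups at least as large. In that case $d^2\ge s_G$, and every empty group satisfies
$$p_gM_0(t)\le C(1+t)^2d^2/s_G.$$
When $t^2\le4\Lambda$, apply Lemma 4 to the empty groups and sum over all groups. This gives
$$N\le C\Lambda^2d^3/\sqrt{s_G}+C\Lambda d^2.\tag{8}$$
When $t^2>4\Lambda$, Lemmas 1 and 2 bound $N$ by the number of active groups plus $pM_0(t)$. This is at most $2d^2$, so (8) holds again.

If some $\lambda$ satisfied (7), then (8) would give
$$n\le C\Lambda^2r^3/\sqrt{s_G}+C\Lambda r^2\le C(c_0^{3/2}+c_0)\,n.$$
This is false for small $c_0$.

*(b)* On each of the $s_G$ largest groups, let $\beta^\circ_{(g)}$ be a point at which $\Omega_g$ is differentiable. Set the other blocks to zero. Active groups have $N_g=p_g\le d_g^2$. Empty groups have size at most $b$. Lemma 4 with $t=0$ gives
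$$d^2\ge s_Gb,\qquad N\le C(\sqrt{b\Lambda}+\Lambda)\,d^2.$$
So (7) would imply $s_Gb\le9r^2$ and $n\le C(\sqrt{b\Lambda}+\Lambda)r^2$. Together these give $n\rho\le Cr^2$, which is false for small $c_0$. ∎

### Proof of Theorem 4

*(i)* The chosen $k$ satisfies $\Lambda^8\le k\le n$ and $s_Gk=o(n)$. Since $b/k\ge p^\eta$ and $G/n\ge p^\eta$, we have $t^2\asymp L\asymp\Lambda$. Also
$$(\epsilon\nu)^2=bM_2(t)\asymp k/\Lambda,\qquad\nu^2\|u\|^2\le2st^2+2s_G(\epsilon\nu)^2.$$
For every $(s,s_G)$-sparse signal it follows that
$$R_{\rm noise}+R_{\rm signal}\lesssim\frac1{\Lambda^{3/2}\sqrt k}+\frac{s_Gk}{n\Lambda}+\frac{s\Lambda}n\asymp\rho^*\to0.$$
Theorem 2 applies along every sequence of such signals, which gives the uniform statement.

*(ii)* Note that $n\rho^*\to\infty$. When the second term of $\rho^*$ is the larger, Theorem 3(a) gives the claim.

Otherwise let $\beta^\circ$ have $s$ positive entries, all in the first group. Put $t=\lambda\tau$ if $\alpha_1>1$, and $t=\lambda(\tau+(1-\tau)w_1)$ if $\alpha_1=1$. Every element of $\lambda F$ has entries at least $t$ on the support, and entries of modulus at most $t$ on the rest of that group. Hence
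$$d(\lambda)^2\ge sE(t-Z)_+^2+(b-s)M_2(t)\ge st^2+(b-s)M_2(t).$$
If $t^2\ge\eta\Lambda$, the first term is at least $\eta s\Lambda$. If not, the second is at least $np^{\eta/2-o(1)}\ge s\Lambda$ for large $n$. So (7) fails for every $\lambda$ when $r^2=\eta s\Lambda/10$, and Lemma 6 gives the claim. ∎
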